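# Counting Good Arms at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arm of a multi-armed bandit is good if its mean reward exceeds a given threshold. We study how many samples are needed to certify, with confidence $1-\delta$, that at least $k$ of $n$ arms are good. We determine this number up to logarithmic factors for every $k$, every $\delta\le1/8$ and every profile of gaps. It is the smaller of two explicit quantities: the cost of listing enough good arms, and the cost of polling random subsets of arms at several resolutions. One algorithm, which knows neither $k$ nor the gaps, attains the bound for all $k$ simultaneously. The matching lower bound holds even for algorithms that know $k$ and the unordered gaps up to a factor of two. We also show that no algorithm can compete, even within a small power of $n$, with algorithms that know the unordered means exactly.

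## 1. Introduction

Screening is the task of finding out which of many candidates have an effect. Often the first question is only how many of them do. A laboratory may want a lower bound on the number of effective compounds before paying for a full screen, and a crowdsourcing platform may want to know how many items most users would approve. In both cases a candidate is examined by repeating a noisy measurement, and the next candidate can be chosen adaptively.

We model the candidates as $n$ Gaussian arms and call an arm *good* if its mean is positive. One way to certify that $k$ arms are good is to identify them. This can be wasteful, since a poll counts voters without naming them. But polling has its own cost, because the sign of a mean close to zero is expensive to learn. To our knowledge, matching upper and lower bounds were available only in the limit $\delta\to0$, for $k=1$, and for infinite populations under a promise on the means.

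We propose Algorithm LAP (List And Poll), which maintains a lower confidence bound on the number of good arms. For every $k$ up to the true count, its bound reaches $k$ after $O(\lambda^7\Gamma_k)$ pulls in expectation. Here $\Gamma_k$ is an explicit function of the means and $\delta$, and $\lambda$ is of order $\log(2n/\Delta)$, where $\Delta$ is the $k$th largest mean. Conversely, once the absolute means are rounded to powers of two, every valid algorithm needs $\Omega(\Gamma_k/\lambda^5)$ pulls. Neither logarithmic factor depends on $\delta$.

The complexity $\Gamma_k$ can be polynomially larger than the asymptotic theory suggests, and at the same time polynomially smaller than the cost of identification. We further prove that the rounding is necessary. Against algorithms tailored to the exact multiset of means, every algorithm loses a factor $n^{1/20-o(1)}$ on some instance.

### Related Work

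Our problem belongs to pure exploration with fixed confidence. Identifying good arms was studied by Kano et al. (2019), Jamieson and Jain (2018), and Katz-Samuels and Jamieson (2020). The last paper searches random subsets of arms, as we do. Deciding whether one good arm exists was studied by Kaufmann et al. (2018). For the version in which such an arm must be returned, Li and Cheung (2026) gave bounds that match up to logarithmic factors.

Deciding whether $k$ good arms exist is the classification bandit problem of Tabata et al. (2021). Its complexity as $\delta\to0$ is known (Degenne and Koolen, 2019; Tabata et al., 2023). Our results determine it at fixed $\delta$, up to logarithmic factors.

Lower confidence bounds on the number of non-null hypotheses were developed for non-adaptive data by Meinshausen and Rice (2006) and Brennan et al. (2020). The closest adaptive result is that of Lee and Valiant (2021). They consider an infinite population of coins whose gaps are at least a known $\Delta$, and show that estimating a small fraction $p$ of good coins within $\varepsilon$ takes $\Theta(p\varepsilon^{-2}\Delta^{-2}\log(1/\delta))$ flips. Giles and Haji-Ali (2019) and Wang et al. (2022) estimate tail probabilities and quantiles of infinite populations with regular densities. Our polling step uses the telescoping idea of multilevel Monte Carlo, as the former paper does. We allow arbitrary unknown gaps and a finite population.

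For best arm identification, one algorithm nearly matches every algorithm that knows the means up to a permutation (Chen et al., 2017; Aronow et al., 2026; Yao et al., 2026). Grossman et al. (2020) study the analogous benchmark for decision trees. We show that this benchmark is unattainable for counting.

## 2. Problem Settings

An instance is a vector $\mu\in[-1,1]^n$. Pulling arm $i$ returns an independent $N(\mu_i,1)$ reward. Let $G(\mu)=|\{i:\mu_i>0\}|$. An algorithm pulls arms sequentially, may randomize, and maintains a nondecreasing integer $\hat G$. Fix $\delta\in(0,1/8]$ and put $L=\log(1/\delta)>2$.

**Problem 1 (Counting Good Arms).** An algorithm is *$\delta$-valid* if, on every instance, the probability that $\hat G$ ever exceeds $G(\mu)$ is at most $\delta$. Let $\tau_k$ be the number of pulls made until $\hat G\ge k$. Find a $\delta$-valid algorithm that makes $\mathbb E[\tau_k]$ as small as possible for $1\le k\le G(\mu)$.

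The *level* $\ell_i$ of arm $i$ is the integer $l\ge0$ with $2^{-l}\le|\mu_i|<2^{1-l}$, and $\ell_i=\infty$ if $\mu_i=0$. The *profile* of an instance records the numbers of good and non-good arms at each level. Let $G_l$ be the number of good arms at level $l$, and put
$$H_l=\sum_{i=1}^n4^{\min(l,\ell_i)}.$$
Up to logarithms, $H_l$ is the cost of examining all arms down to resolution $2^{-l}$. With $\ell^*$ the level of the $k$th largest mean, define
$$\lambda=\ell^*+\lceil\log_2n\rceil+10 .$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3. Proposed Method

### 3.1. Algorithm LAP

The algorithm works in rounds $j=1,2,\dots$, each with fresh samples. Round $j$ uses
$$b=2^jL,\qquad g_l=\log\big(2000\,nj^2(l+1)^2\big),\qquad\beta_l=L+g_l,$$
and the set of sampling rates $\mathcal Q=\{2^{-h}:0\le h\le\lceil\log_2n\rceil\}$. Note that $|\mathcal Q|\le n$.

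An arm is examined in *stages* $l=0,1,\dots$. Stage $l$ averages $\lceil32\cdot4^lg_l\rceil$ new rewards. Its outcome is $+$ if the average is at least $\frac34 2^{-l}$, is $-$ if the average is at most $-\frac34 2^{-l}$, and is $0$ otherwise. An outcome $+$ or $-$ becomes the label of the arm, and a labeled arm enters no further stage. To *run an arm through stage $l$* is to carry out those of its stages up to $l$ that have not yet been carried out in this round.

**Algorithm 1: LAP.** Set $\hat G=0$. In each round, do the following.

1. **Sample.** Give each arm an independent uniform ticket in $[0,1]$. For $l=0,\dots,\lfloor\sqrt b\rfloor$, run the arms through stage $l$ in increasing order of tickets, making at most $b/(l+1)^2$ new pulls. For $q\in\mathcal Q$, call $(l,q)$ *complete* if all arms with ticket at most $q$ were run through stage $l$.

2. **Poll.** For each complete $(l,q)$ and $*\in\{+,-,0\}$, let $X^*_{l,q}$ count the arms with ticket at most $q$ and outcome $*$ at stage $l$. Let $Z$ be the minimum of $\sum_lx_l^+$ over nonnegative vectors $x$ satisfying
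$$x^0_{-1}=n,\qquad x^0_{l-1}=x^+_l+x^-_l+x^0_l,\tag{1}$$
and, for all complete pairs,
$$\Big|\sqrt{qx^*_l}-\sqrt{X^*_{l,q}}\Big|\le\sqrt{\beta_l}\ \text{ if }q<1,\qquad x^*_l=X^*_{l,q}\ \text{ if }q=1.\tag{2}$$
Take $Z=0$ if there is no such vector. Set $\hat G\gets\max\{\hat G,\lceil Z-L/4\rceil\}$.

3. **List.** For each $u=2^h$ with $0\le h\le\lceil\log_2n\rceil$, go through the arms labeled $+$ in increasing order of their labeling stage, making at most $b/(h+1)^2$ pulls. An arm labeled at stage $l$ *passes* if the average of $\lceil32\cdot4^l(g_0+\beta_0/u)\rceil$ new rewards exceeds $2^{-l}/4$. If $m$ arms pass, set $\hat G\gets\max\{\hat G,m-u+1\}$.

Step 2 is a linear program, because (2) confines each variable to an interval. A round makes at most $4b$ pulls.

For the analysis, imagine that the stage averages of all arms are drawn at the start of the round, independently of the tickets. Let $\xi^*_l$ be the number of arms that would have outcome $*$ at stage $l$ if every arm were run without a budget. The vector $\xi$ satisfies (1).

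**Theorem 1.** *LAP is $\delta$-valid.*

*Proof.* Fix a round $j$. Call an arm *accurate* if, for every $l$, its stage-$l$ average differs from its mean by less than $2^{-l}/4$. An arm is inaccurate with probability at most $\sum_l2e^{-g_l}\le1/(600nj^2)$, independently of the other arms. Only an inaccurate non-good arm can be labeled $+$. Hence $\lceil L/4\rceil$ or more non-good arms would be labeled $+$ with probability at most
$$(600j^2)^{-\lceil L/4\rceil}\le\delta/(8j^2),$$
since $600\ge8e^4$.

Given the stage averages, $X^*_{l,q}$ is binomial with mean $q\xi^*_l$, whether or not it is observed. For a binomial variable with mean $m$, the Chernoff exponent $x\log(x/m)-x+m$ is at least $(\sqrt x-\sqrt m)^2$. So $\xi$ violates (2) with probability at most
$$\sum_l6|\mathcal Q|e^{-\beta_l}\le\delta/(200j^2).\tag{3}$$
Outside these two events, $Z\le\sum_l\xi_l^+<G(\mu)+L/4$, and Step 2 is correct.

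In Step 3, condition on Step 1. Non-good arms pass independently, each with probability at most $e^{-\beta_0/u}/n$. Thus $u$ or more of them pass with probability at most $e^{-\beta_0}$. The sum over $u$ is at most $\delta/(2000j^2)$.

Round $j$ therefore errs with probability at most $\delta/(2j^2)$. These bounds sum to less than $\delta$. ∎

### 3.2. Complexity Measure

The *listing cost* is the following minimum over sets $S$ of at least $k$ good arms:
$$\Gamma^{\rm list}_k=\min_S\ \sum_{i\in S}\left(\frac{H_{\ell_i}}{G_{\ell_i}}+\frac{L\,4^{\ell_i}}{|S|-k+1}\right).$$
The first term is the price of finding an arm. The second is the price of confirming it, which falls when the list has spare members.

For a depth $d\ge0$, let $s_d=G_0+\dots+G_d-k+1$ be the slack left when only the good arms of level at most $d$ are counted. For $0\le l\le d+1$, put
$$A_{l,d}=\sum_{h=l}^dG_h,\qquad B_{l,d}=|\{i:\ell_i\ge l\}|-A_{l,d},\qquad M_{l,d}=\min(A_{l,d},B_{l,d}).$$
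The arms of level at least $l$ split into counted and uncounted ones, and $M_{l,d}$ is the size of the smaller group. The *polling cost* is
$$\Gamma^{\rm poll}_k=\min_{d:\,s_d\ge L}\ \max_{0\le l\le d}\ H_l\,\min\left\{1,\frac{L(M_{l,d}+s_d)}{s_d^2}\right\},$$
with $\min\emptyset=\infty$. Our complexity measure is
$$\Gamma_k=\min\{\Gamma_k^{\rm list},\Gamma_k^{\rm poll}\}.$$
Both $\Gamma_k$ and $\lambda$ depend on $\mu$ only through its profile.

### 3.3. Sample Complexity Bounds

We first bound the number of pulls made by LAP.

**Theorem 2.** *For every $\mu$ and every $1\le k\le G(\mu)$, LAP satisfies $\mathbb E[\tau_k]\le C\lambda^7\Gamma_k$.*

*Proof.* See Appendix B. ∎

The lower bound applies even to algorithms designed for one value of $k$ and one multiset of means. Let $\rho$ be $\lambda$ plus the number of distinct values among the means of level less than $\lambda$.

**Theorem 3.** *Let $1\le k\le G(\mu)$. Suppose that a $\delta$-valid algorithm, run on a uniformly random permutation of $\mu$, has $\tau_k\le t$ with probability at least $1/2$. Then $t\ge c\,\Gamma_k/(\rho\lambda^4)$.*

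*Proof.* See Appendix C. ∎

**Corollary 1.** *For every profile with at least $k$ good arms,*
$$\frac{c\,\Gamma_k}{\lambda^5}\ \le\ \inf_{\delta\text{-valid algorithms}}\ \sup_{\mu\text{ with this profile}}\mathbb E_\mu[\tau_k]\ \le\ C\lambda^7\Gamma_k .$$
*LAP attains the upper bound for all profiles and all $k$ simultaneously.*

*Proof.* The instance with means $\operatorname{sign}(\mu_i)2^{-\ell_i}$ has the same profile as $\mu$ and has $\rho\le3\lambda$. Apply Theorem 3 and Markov's inequality to it. The upper bound is Theorem 2. ∎

**Corollary 2.** *Consider deciding whether $G(\mu)\ge k$, with error probability at most $\delta$ on all instances whose $k$th largest mean is nonzero. The bounds of Corollary 1 hold for the expected stopping time. They are evaluated at $(\mu,k)$ when the answer is yes, and at $(-\mu,n-k+1)$ when it is no.*

*Proof.* For the upper bound, alternate between LAP on the rewards and LAP on the negated rewards. Answer yes when the first reaches $k$, and no when the second reaches $n-k+1$.

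For the lower bound, the probability of answering yes within a fixed number of pulls is continuous in $\mu$. It is therefore at most $\delta$ whenever $G(\mu)<k$, including when the $k$th largest mean is zero. So setting $\hat G=k$ upon the answer yes is $\delta$-valid. On a yes-instance, this happens within four times the expected stopping time with probability at least $3/4-\delta>1/2$. Apply Theorem 3 as before. The other answer is symmetric. ∎

The profile in Corollary 1 cannot be replaced by the exact multiset of means. Write $\bar\tau_k(\mathcal A,\mu)$ for the expectation of $\tau_k$ when algorithm $\mathcal A$ is run on a uniformly random permutation of $\mu$.

**Theorem 4.** *Let $\delta=1/8$. For infinitely many $n$ there is a $k$ with the following property. For every $\delta$-valid $\mathcal A$, there are an instance $\mu$ and a $\delta$-valid $\mathcal A'$ with*
$$\bar\tau_k(\mathcal A,\mu)\ge\frac{cn}{\log n},\qquad\bar\tau_k(\mathcal A',\mu)\le Cn^{19/20}\log n .$$

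*Proof.* See Appendix D. ∎

## 4. Example

Let all means be $\pm\Delta$, let $n=2k$, and let $G(\mu)=k-1+s$ with $1\le s\le n/4$. Here $\rho=\lambda+2$, so Theorem 3 needs no rounding. The listing cost is of order $\Delta^{-2}(n+nL/s)$. For $L\le s$, the polling cost is of order $\Delta^{-2}\min\{n,n^2L/s^2\}$. This gives three regimes.

| Range of $L=\log(1/\delta)$ | Order of $\Delta^2\Gamma_k$ |
|---|---|
| $L\le s^2/n$ | $n^2L/s^2$ |
| $s^2/n\le L\le s$ | $n$ |
| $s\le L$ | $nL/s$ |

The limit $\delta\to0$ reveals only the last row. For $s=n^{3/4}$ and constant $\delta$, that row would suggest $n^{1/4}$, while identifying $k$ arms requires order $n$ pulls. For constant $\Delta$, the true complexity is $n^{1/2}$ up to logarithmic factors.

## 5. Conclusion and Future Work

We determined the sample complexity of certifying $k$ good arms for every profile and every $\delta\le1/8$, up to powers of $\lambda$. At this precision, the better of listing and polling is always optimal. We also showed that exact knowledge of the unordered means gives a polynomial advantage. We have not optimized the powers of $\lambda$ or the exponent in Theorem 4, and their sharp values remain open.

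## References

- Aronow, P. M., Kallus, N., Lopatto, P., 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
- Brennan, J., Vinayak, R. K., Jamieson, K., 2020. Estimating the number and effect sizes of non-null hypotheses. ICML.
- Chen, L., Li, J., Qiao, M., 2017. Towards instance optimal bounds for best arm identification. COLT.
- Cover, T. M., Thomas, J. A., 2006. *Elements of Information Theory*, 2nd ed. Wiley.
- Degenne, R., Koolen, W. M., 2019. Pure exploration with multiple correct answers. NeurIPS.
- Giles, M. B., Haji-Ali, A.-L., 2019. Multilevel nested simulation for efficient risk estimation. SIAM/ASA J. Uncertain. Quantif. 7.
- Grossman, T., Komargodski, I., Naor, M., 2020. Instance complexity and unlabeled certificates in the decision tree model. ITCS.
- Jamieson, K., Jain, L., 2018. A bandit approach to sequential experimental design with false discovery control. NeurIPS.
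- Kano, H., et al., 2019. Good arm identification via bandit feedback. Machine Learning 108.
- Katz-Samuels, J., Jamieson, K., 2020. The true sample complexity of identifying good arms. AISTATS.
- Kaufmann, E., Koolen, W. M., Garivier, A., 2018. Sequential test for the lowest mean: from Thompson to Murphy sampling. NeurIPS.
- Lee, J. C. H., Valiant, P., 2021. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. SODA.
- Li, Z., Cheung, W. C., 2026. Closing the gap on the sample complexity of 1-identification. arXiv:2601.15620.
- Meinshausen, N., Rice, J., 2006. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. Ann. Statist. 34.
- Simchowitz, M., Jamieson, K., Recht, B., 2017. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT.
- Tabata, K., Nakamura, A., Komatsuzaki, T., 2021. Classification bandits: classification using expected rewards as imperfect discriminators. PAKDD Workshops.
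- Tabata, K., Komiyama, J., Nakamura, A., Komatsuzaki, T., 2023. Posterior tracking algorithm for classification bandits. AISTATS.
- Wang, Y., Baharav, T., Han, Y., Jiao, J., Tse, D., 2022. Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.
- Yao, J., Zhao, J., Zhou, X., 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## Appendix A. Elementary Bounds on $\Gamma_k$

**Lemma 1.** *We have $L\le\Gamma_k\le2nL4^{\ell^*}$. The value $\Gamma_k$ is attained either by a set $S$ whose levels are less than $\lambda$, or by a depth $d<\lambda$.*

*Proof.* Every listing cost is at least $L$. The term $l=0$ of a polling cost is at least $nL/s_d\ge L$. Listing the $k$ best arms costs at most
$$\sum_{l\le\ell^*}H_l+Ln4^{\ell^*}\le2nL4^{\ell^*}.$$

If $G_d=0$, replacing $d$ by $d-1$ does not increase the polling cost, so we may assume $G_d\ge1$. Polling to such a depth $l$, or listing an arm of level $l$, costs at least $L4^l/n$. An optimal choice thus has $4^l\le2n^24^{\ell^*}$, which gives $l<\lambda$. ∎

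## Appendix B. Proof of Theorem 2

Fix a round and write $g=g_\lambda$, so that $\beta_l\le Lg$ for $l\le\lambda$. Let $\mathcal E$ be the event that all arms are accurate. It has probability at least $1-1/600$.

**Lemma 2.** *On $\mathcal E$, an arm of finite level $l$ is labeled with its correct sign at stage $l-1$ or $l$, and an arm of mean zero is never labeled. An arm labeled $+$ at stage $l$ has mean greater than $2^{-l}/2$.*

*Moreover, fix rates $q_l\in\mathcal Q$ for some levels $l<\lambda$, and suppose $b\ge704\lambda^3g\max_lq_lH_l$. Given $\mathcal E$, all the pairs $(l,q_l)$ are complete with probability at least $15/16$.*

*Proof.* The first claims follow from the thresholds $\pm\frac34 2^{-l}$ and the accuracy $2^{-l}/4$. They imply that running arm $i$ through stage $l$ costs at most $44g4^{\min(l,\ell_i)}$. Hence the arms with ticket at most $q_l$ cost at most $44gq_lH_l$ in expectation. By Markov's inequality, their cost exceeds the budget $b/(l+1)^2\ge b/\lambda^2$ with probability at most $1/(16\lambda)$. ∎

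**Lemma 3.** *If $\Gamma_k=\Gamma_k^{\rm poll}$ and $b\ge C\lambda^5g^2\Gamma_k$, the round ends with $\hat G\ge k$ with probability at least $3/4$.*

*Proof.* As in Lemma 1, take an optimal depth $d<\lambda$. Write $s=s_d$ and omit the subscript $d$ from $A,B,M$. For $l\le d$, let $q_l$ be the least element of $\mathcal Q$ with
$$q_l\ge\min\{1,\,2^{14}\lambda^2Lg(M_l+s)/s^2\}.$$
The right side is at least $1/n$, so $q_lH_l\le2^{15}\lambda^2g\Gamma_k$. By Lemma 2 and (3), with probability at least $3/4$ the event $\mathcal E$ holds, all $(l,q_l)$ are complete, and $\xi$ is feasible. Assume this, and let $x$ be any feasible vector.

If $q_l=1$, then $x^*_l=\xi^*_l$. Otherwise (2) gives
$$|x_l^*-\xi_l^*|\le4\sqrt{\xi^*_l\beta_l/q_l}+4\beta_l/q_l.\tag{4}$$
Let $\theta_l=1$ if $A_l>B_l$ and $\theta_l=0$ otherwise, so that $\theta_{d+1}=0$. By telescoping, every solution of (1) satisfies
$$\sum_{l\le d}x_l^+=n\theta_0+\sum_{l\le d}\Big[(1-\theta_l)x^+_l-\theta_lx^-_l+(\theta_{l+1}-\theta_l)x^0_l\Big].\tag{5}$$
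Let $e$ be the number of good arms of level $d+1$ labeled at stage $d$. By Lemma 2,
$$\sum_{l\le d}\xi^+_l=k-1+s+e .$$

We now bound the counts that have nonzero coefficients on the right of (5). Every arm that enters stage $l$ has level at least $l$.

- If $\theta_l=0$, then $M_l=A_l$. We have $\xi^+_l\le M_l$ for $l<d$, and $\xi^+_d\le M_d+e$ for $l=d$. If also $\theta_{l+1}=1$, then $\xi^0_l\le2A_{l+1}\le2M_l$.
- If $\theta_l=1$, then $\xi^-_l\le B_l=M_l$. If also $\theta_{l+1}=0$, then $\xi^0_l\le2B_{l+1}\le2M_l$.

There are at most $2\lambda$ such counts. Apply (4) to each one with $q_l<1$, using $4\sqrt{e\beta_d/q_d}\le e+4\beta_d/q_d$ for $\xi_d^+$. Apart from a single additive $e$, each error is at most
$$4\sqrt{2M_l\beta_l/q_l}+8\beta_l/q_l\le s/(8\lambda).$$
Comparing (5) for $x$ and for $\xi$ gives $Z\ge k-1+3s/4$. Since $s\ge L$, we obtain $\lceil Z-L/4\rceil\ge k$. ∎

**Lemma 4.** *If $\Gamma_k=\Gamma_k^{\rm list}$ and $b\ge C\lambda^4g\Gamma_k$, the round ends with $\hat G\ge k$ with probability at least $3/4$.*

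*Proof.* Let $S$ be optimal. Put $s=|S|-k+1$, and let $k_l$ be the number of members of $S$ at level $l$. When $k_l\ge1$, let $q_l$ be the least element of $\mathcal Q$ with $q_l\ge\min\{1,8\lambda k_l/G_l\}$. Then $q_lH_l\le16\lambda\Gamma_k$, so Lemma 2 applies.

By the Chernoff bound, fewer than $k_l$ good arms of level $l$ have ticket at most $q_l$ with probability at most $e^{-\lambda}$. Outside the failure events, Step 1 therefore labels $|S|$ good arms whose stages are termwise at most the levels in $S$.

Let $u$ be the largest power of two with $u\le s$. Since $4^l\le H_l/G_l$, the first $|S|$ arms of Step 3 cost at most
$$\sum_{i\in S}33\cdot4^{\ell_i}(g+2Lg/s)\le66g\Gamma_k\le b/\lambda^2 .$$
So they are all tested. Each fails with probability at most $e^{-g_0}\le1/(2000n)$. If all pass, then $\hat G\ge|S|-u+1\ge k$. The total failure probability is at most $1/600+1/16+\lambda e^{-\lambda}+1/2000<1/4$. ∎

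**Proof of Theorem 2.** Let $j_0$ be the first round with $2^jL\ge C_1\lambda^7\Gamma_k$. By Lemma 1, $j_0=O(\lambda+\log C_1)$ and $2^{j_0}L\le2C_1\lambda^7\Gamma_k$. In round $j$ we have $g=O(\lambda+\log j)$. So, for a large constant $C_1$, Lemma 3 or Lemma 4 applies to every round $j\ge j_0$. The rounds are independent, and hence
$$\mathbb E[\tau_k]\le\sum_{j\ge1}4\cdot2^jL\cdot4^{-\max(0,j-j_0)}\le C\lambda^7\Gamma_k.\qquad∎$$

## Appendix C. Proof of Theorem 3

A *test with budget $T$* makes at most $T$ pulls and then accepts or rejects. It is *symmetric* if permuting the instance permutes the law of its history accordingly. Let $T_i$ be the number of pulls of arm $i$, and put $I_i=T_i\mu_i^2$.

**Lemma 5.** *Given a $\delta$-valid algorithm, a number $t$ and an odd integer $R$, put $K=RL/6$. There is a symmetric test with budget $tR$ that accepts with probability at most $e^{-K}$ whenever $G(\mu)<k$. It accepts with probability at least $1/2$ on every $\mu$ satisfying the hypothesis of Theorem 3.*

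*Proof.* Make $R$ independent runs of at most $t$ pulls, each with its own random relabeling of the arms. Accept if a majority of the runs reach $\hat G\ge k$. If $G(\mu)<k$, this has probability at most $2^R\delta^{R/2}\le\delta^{R/6}$. The other claims are immediate. ∎

**Lemma 6.** *Let $\mu^J$ be obtained from $\mu$ by setting the means in $J$ to zero. If $\sum_{i\in J}I_i\le I$ on an event $E$ of the history, then $\mathbb P_\mu(E)^2\le e^I\,\mathbb P_{\mu^J}(E)$.*

*Proof.* Let $\Lambda=d\mathbb P_\mu/d\mathbb P_{\mu^J}$. Then $\Lambda^2\exp(-\sum_{i\in J}I_i)$ is the likelihood ratio for means $2\mu_i$ on $J$, so it has expectation one under $\mu^J$. Apply the Cauchy–Schwarz inequality to $\mathbb E_{\mu^J}[\Lambda\mathbf 1_E]$. ∎

The next lemma limits how many arms a test can examine closely. It is a multiplicative form of the swapping argument of Simchowitz et al. (2017).

**Lemma 7.** *For a symmetric test with budget $T$ and an arm $i$ of finite level $l$,*
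$$\mathbb E\min\{1,T_i4^{-l}\}\le256\,T/H_l.$$

*Proof.* Fix $i'\ne i$, and put $u=4^{\min(l,\ell_{i'})}$ and $v=\max\{1,u/64\}$. Then $(\mu_i-\mu_{i'})^2\le16/u$. Halt the test when it requests a $v$th pull of $i$ or of $i'$, before that reward is seen. Let $vU$ and $vU'$ be the numbers of pulls requested for these two arms, so that $U,U'\in[0,1]$. Put $x=\mathbb EU$ and $y=\mathbb EU'$.

After the two means are swapped, $U$ has expectation $y$ by symmetry. The Kullback–Leibler divergence from the original halted history to the swapped one is zero if $v=1$. Otherwise it is at most $(8/u)v(x+y)=(x+y)/8$. For their densities $p$ and $p'$, the triangle inequality gives
$$|\sqrt x-\sqrt y|\le\|\sqrt p-\sqrt{p'}\|_2\le\sqrt{\mathrm{KL}(p\|p')}\le\sqrt{(x+y)/8}.$$
Thus $x\le2y+(x+y)/4$, that is, $x\le3y$.

Since $\min\{1,T_i4^{-l}\}\le U+U'$ and $y\le\mathbb ET_{i'}/v$, we obtain
$$u\,\mathbb E\min\{1,T_i4^{-l}\}\le256\,\mathbb ET_{i'}.$$
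This also holds for $i'=i$. Sum over $i'$. ∎

For the next two lemmas, fix a set $\Omega$ of arms and the means outside it. Fix also distributions $\nu_+$ on $(0,r]$ and $\nu_-$ on $[-r,0]$, both supported in $[-1,1]$. Under $\mathbb P_a$, the means in $\Omega$ are independent with law $a\nu_++(1-a)\nu_-$.

The rate in Lemma 8 is the one found by Lee and Valiant (2021). We need a second-moment version of their bound, because we apply it to events of very small probability.

**Lemma 8.** *Let $a\in[0,1]$, $a'\in(0,1)$ and $\chi=(a-a')^2/(a'(1-a'))$. For a test with budget $T$ and any event $E$ of its history,*
$$\mathbb P_a(E)^2\le\mathbb P_{a'}(E)\exp(16\chi r^2T).$$

*Proof.* Work under $\mathbb P_{a'}$, and let $\pi_i$ be the posterior probability that arm $i\in\Omega$ is good. The means are independent under the posterior, and the likelihood ratio of the history is
$$\frac{d\mathbb P_a}{d\mathbb P_{a'}}=\prod_{i\in\Omega}(1+y_i),\qquad y_i=\frac{(a-a')(\pi_i-a')}{a'(1-a')}.$$

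We use the function $\psi(\pi)=(2\pi-1)\log\frac{\pi}{1-\pi}$ from the classical analysis of sequential probability ratio tests. Put
$$\Phi(\pi)=\psi(\pi)-\psi(a')-\psi'(a')(\pi-a').$$
We have $\psi''(\pi)\ge\pi^{-2}+(1-\pi)^{-2}$. The function $h(w)=w-1-\log w$ satisfies $h(w)\ge(w-1)^2/(2\max\{1,w\})$. Therefore
$$\Phi(\pi)\ge h\Big(\frac\pi{a'}\Big)+h\Big(\frac{1-\pi}{1-a'}\Big)\ge\frac{(\pi-a')^2}{2a'(1-a')}.$$
It follows that $W_i=1+2y_i+4\chi\Phi(\pi_i)$ satisfies
$$W_i\ge1+2y_i+2y_i^2\ge\max\{(1+y_i)^2,\,1/2\}.$$

Suppose arm $i\in\Omega$ is pulled next. Let $p_+$ and $p_-$ be its predictive densities given that it is good and not good. By Bayes' rule, the expected increment of $\psi(\pi_i)$ is
$$\pi_i\mathrm{KL}(p_+\|p_-)+(1-\pi_i)\mathrm{KL}(p_-\|p_+)\le2r^2 .$$
The inequality follows from joint convexity, since $p_\pm$ are mixtures of unit-variance Gaussians with means in $[-r,r]$.

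As $\pi_i$ is a martingale, the expected increment of $W_i$ is at most $8\chi r^2\le16\chi r^2W_i$. The other factors do not change, and initially all $W_i$ equal one. So at the end $\mathbb E\prod_iW_i\le\exp(16\chi r^2T)$. This bounds the second moment of the likelihood ratio, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 9.** *Let $|\Omega|=N=A+B$, $M=\min(A,B)$, $z\ge K>0$ and $A\ge1000z$. Suppose a test with budget $T$ accepts with probability at most $e^{-K}$ whenever $\Omega$ contains at most $A-2z$ good arms. Then its acceptance probability $p$ under $\mathbb P_{A/N}$ satisfies*
$$p^2\le2\exp\left(-K+\frac{2^{14}r^2T}{N}\Big(K+\frac{z^2}{M+z}\Big)\right).$$

*Proof.* Put $\sigma=8z+3\sqrt{MK}\le A/2$ and $a'=(A-\sigma)/N$. Under $\mathbb P_{a'}$, the number of good arms in $\Omega$ is binomial with mean $A-\sigma$ and variance at most $M+\sigma$. By Bernstein's inequality, with probability at least $1-e^{-K}$ it is at most
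$$A-\sigma+\sqrt{2(M+\sigma)K}+K\le A-\sigma/2+\sqrt{2MK}+2K\le A-2z.$$
So the test accepts with probability at most $2e^{-K}$ under $\mathbb P_{a'}$.

Considering $A\ge B$ and $A<B$ separately gives $A(B+\sigma)\ge N(M+\sigma)/3$. Hence
$$\chi=\frac{\sigma^2}{(A-\sigma)(B+\sigma)}\le\frac{6\sigma^2}{N(M+\sigma)}\le\frac{768}N\Big(K+\frac{z^2}{M+z}\Big).$$
Apply Lemma 8. ∎

**Proof of Theorem 3.** We may assume $t\le\Gamma_k$. Take the test of Lemma 5, with $R$ the least odd integer that is at least $3000\rho\lambda$. Its budget is $T=tR=6tK/L$, and $K\ge\max\{L,1000\rho\lambda\}$. It suffices to prove
$$\Gamma_k\le C\lambda^3T.$$

*Step 1: arms that the test hardly sees.* Call an arm *faint* if its level is at least $\lambda$. By Lemma 1, the sum of $I_i$ over faint arms is always at most
$$4T4^{-\lambda}\le48Kn4^{\ell^*-\lambda}\le K/1000 .$$

Let $d$ be the largest level below $\lambda$ with
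$$G_dT/H_d\ge K/(2^{18}\lambda^2).\tag{6}$$
If there is none, put $d=-1$ and $H_{-1}=0$. Call a good arm *deep* if $d<\ell_i<\lambda$, and define
$$Y=\sum_{i\text{ deep}}\min\{1,T_i4^{-\ell_i}\},\qquad Y'=\sum_{i\text{ deep}}\frac{H_{\ell_i}}{G_{\ell_i}}\min\{1,T_i4^{-\ell_i}\}.$$
Lemma 7 gives $\mathbb EY\le K/(2^{10}\lambda)$ and $\mathbb EY'\le256\lambda T$. By Markov's inequality, with probability at least $1/4$ the test accepts, $Y\le K/(128\lambda)$ and $Y'\le2048\lambda T$.

On this event, at most $K/(128\lambda)$ deep arms have $T_i\ge4^{\ell_i}$. Since $\log(n+1)\le\lambda$, the set of these arms takes at most $e^{K/128}$ values. So it equals one fixed set $F$ on a sub-event $E$ with
$$\mathbb P_\mu(E)\ge\tfrac14e^{-K/128}\ge e^{-K/100}.$$
Let $J$ consist of the faint arms and the deep arms outside $F$. On $E$,
$$\sum_{i\in J}I_i\le\frac K{1000}+4Y\le\frac K{200},\qquad\sum_{i\in F}\frac{H_{\ell_i}}{G_{\ell_i}}\le2048\lambda T.\tag{7}$$
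Put $T'=2^{38}\lambda^2T$. We distinguish two cases.

*Step 2: if $H_d\le T'$, listing is cheap.* Let $S_0$ consist of $F$ and the good arms of level at most $d$. Order it by decreasing $w_i=\mathbb E_\mu[I_i\mid E]$. Let $J'$ be the possibly empty set that remains after the first $k-1$ members are removed.

Suppose $\sum_{i\in J'}w_i\le K/4$. Then, given $E$, we have $\sum_{i\in J'}I_i\le K/2$ with probability at least $1/2$. The instance $\mu^{J\cup J'}$ has fewer than $k$ good arms, so Lemma 6 and (7) give
$$\tfrac14e^{-K/50}\le e^{K/2+K/200}e^{-K},$$
which is false. Thus $\sum_{i\in J'}w_i>K/4$.

Since $\sum_{s\le n}1/s\le\lambda$, there is an $s\ge1$ for which the member of rank $k-1+s$ has $w_i\ge K/(4\lambda s)$. Let $S$ be the first $k-1+s$ members. Then
$$T\ge\sum_{i\in S}\frac{w_i}{\mu_i^2}\ge\frac K{16\lambda s}\sum_{i\in S}4^{\ell_i}.$$
Together with (7) and $L\le K$, this yields
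$$\Gamma_k^{\rm list}\le\sum_{l\le d}H_l+2048\lambda T+16\lambda T\le C\lambda^3T .$$

*Step 3: if $H_d>T'$, polling is cheap.* Suppose for contradiction that $\Gamma_k^{\rm poll}>T'$. Put $s=\max\{s_d,L\}$ and $z=\max\{s,K\}$. Some $l\le d$ satisfies
$$H_l\min\{1,L(M_{l,d}+s)/s^2\}>T'.\tag{8}$$
Indeed, this follows from the definition of $\Gamma_k^{\rm poll}$ if $s_d\ge L$, and it holds with $l=d$ otherwise.

We claim that $A_{l,d}\ge1000z$. By (6),
$$A_{l,d}\ge G_d\ge2^{20}KH_d/T'\ge1000K .$$
If $M_{l,d}\ge1000s$, then also $A_{l,d}\ge1000s$. Otherwise (8) gives $H_d>T's/(1001L)$, and the last display gives $A_{l,d}\ge1000s$ again.

Next, $H_l\le\sum_{h\le l}4^h|\{i:\ell_i\ge h\}|$. Choose the $h\le l$ with the largest summand. Write $A=A_{h,d}$, $B=B_{h,d}$, $M=M_{h,d}$ and $N=A+B$. Passing from $l$ to $h$ can only increase $A$, $B$ and $M$. Hence $A\ge1000z$, and by (8),
$$4^hN\kappa\ge T'/\lambda,\qquad\text{where }\kappa=\min\{1,L(M+s)/s^2\}.\tag{9}$$

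By Lemma 6 and (7), the test accepts $\mu^J$ with probability at least $e^{-K/40}$. By symmetry, the same holds for every permutation of $\mu^J$.

Let $\Omega=\{i:\ell_i\ge h\}\setminus F$. Under $\mu^J$, this set has $A$ good arms and $B-|F|$ other arms. Their means take at most $\rho$ values in $[-r,r]$, where $r=2^{1-h}$. Let $\nu_+$ and $\nu_-$ be the empirical laws of the two groups, with $\nu_-$ the point mass at zero if the second group is empty. Keep the means of $\mu^J$ outside $\Omega$.

An i.i.d. sample of size $m$ from an empirical law of $m$ points with at most $\rho$ atoms reproduces that law with probability at least $(m+1)^{-\rho}$ (Cover and Thomas, 2006, Theorem 11.1.4). So the acceptance probability under $\mathbb P_{A/|\Omega|}$ is
$$p\ge(n+1)^{-\rho}e^{-K/40}\ge e^{-K/30}.$$

On the other hand, $G(\mu^J)\le k-1+s+|F|$ and $|F|\le z/2$. Losing $2z$ good arms in $\Omega$ therefore leaves fewer than $k$ in total. Thus Lemma 9 applies with $B-|F|$ in place of $B$. This replacement decreases each of $N$ and $M+z$ by a factor of at most two. Also $z^2/(M+z)\le K/\kappa$. By (9), the positive term in the exponent of Lemma 9 is at most
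$$2^{14}\cdot4^{1-h}T\cdot\frac{6K}{N\kappa}\le24\cdot2^{14}K\lambda\,\frac T{T'}\le\frac K4 .$$
We obtain $e^{-K/15}\le2e^{-3K/4}$, which is false. Hence $\Gamma_k^{\rm poll}\le T'$. ∎

## Appendix D. Proof of Theorem 4

For a large integer $w$, put
$$n=w^{20},\qquad B=w^4,\qquad s=w^2,\qquad k=n-B-s+1,\qquad\eta=1/(2B^2).$$
Call an instance *separated* if $n-B$ of its means equal $1$, and the other $B$ lie in $[-1,0]$ at pairwise distances at least $\eta$.

**Lemma 10.** *Every $\frac18$-valid $\mathcal A$ has $\bar\tau_k(\mathcal A,\mu)\ge cn/\log n$ on some separated $\mu$.*

*Proof.* Suppose $\bar\tau_k(\mathcal A,\mu)\le t/2$ for every separated $\mu$. Apply Lemma 5, with $R$ the least odd integer that is at least $30\log(n+1)$. Then $10\log(n+1)\le K\le s$ for large $w$. By Markov's inequality, the test accepts every separated instance with probability at least $1/2$.

Let $\Omega$ contain all arms, let $\nu_+$ be the point mass at $1$, and let $\nu_-$ be uniform on $[-1,0]$. Under $\mathbb P_{1-B/n}$, exactly $B$ arms are non-good with probability at least $1/(n+1)$, since $B$ is the mode of this binomial law. Given that, the instance is separated with probability at least $1-B^2\eta=1/2$. So the test accepts with probability at least $1/(4(n+1))$.

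Apply Lemma 9 with $A=n-B$, $z=s$ and $r=1$. Since $s^2/(B+s)\le1$, it gives
$$\frac1{16(n+1)^2}\le2\exp\big(-K+2^{15}KtR/n\big).$$
Hence $tR\ge n/2^{16}$. ∎

**Lemma 11.** *For every separated $\mu$ there is a $\frac18$-valid $\mathcal A'$ with $\bar\tau_k(\mathcal A',\mu)\le Cn^{19/20}\log n$.*

*Proof.* The algorithm uses the $B$ nonpositive values of $\mu$ as tags. To tag an arm, pull it $\lceil24\log n\rceil$ times, and leave it untagged if the average exceeds $1/2$. Otherwise pull it $\lceil32\eta^{-2}\log n\rceil$ more times, and give it the tag nearest to the new average.

Select each arm independently with probability $q=3/w$, and apply this routine to the selected arms. If no two receive the same tag, set $\hat G=k$. Otherwise run LAP with confidence parameter $1/16$.

For validity, consider any instance with fewer than $k$ good arms. It has at least $B+s$ non-good arms. Imagine that the routine is applied to all arms before the selection. With probability at least $1-n^{-2}$, every non-good arm receives a tag. There are only $B$ tags, so there are then at least $s/2$ disjoint pairs with equal tags. No such pair is selected with probability at most $e^{-q^2s/2}=e^{-9/2}$. The total error probability is at most $n^{-2}+e^{-9/2}+1/16<1/8$. On any other instance, only LAP can err.

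On a permutation of $\mu$, tagging costs $O\big(q(n+B\eta^{-2})\log n\big)=O(w^{19}\log n)$ in expectation. With probability at least $1-2n^{-2}$, the good arms stay untagged and every other selected arm receives its own value, so $\hat G=k$. Otherwise LAP adds $O(n\log^7n)$ expected pulls, by Theorem 2 and Lemma 1. This contributes $o(1)$ to the expectation. ∎

**Proof of Theorem 4.** Take the instance given by Lemma 10 and the algorithm given for it by Lemma 11. ∎
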